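# COMMIT ANYWHERE: ONE LABELING WITH NEAR-OPTIMAL REGRET CERTIFICATES ON EVERY VERTEX SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver that enforces part of a predicted solution needs a bound on the objective value it may lose. Existing certificates examine one proposal at a time and leave open whether proposals worth accepting can be found. We show that, for signed MaxCut/Max-2Lin, a single labeling supplies such proposals everywhere. A randomized polynomial-time algorithm outputs a labeling with the following property, simultaneously for every vertex set $W$: the certified regret of fixing its labels on $W$ is within a factor $O(\sqrt{\log |W|})$ of the smallest linear-programming (LP) certificate that any labeling of $W$ receives. The factor does not depend on the size of the graph or on its weights. Given an arbitrary prediction, the output costs no more than the prediction and loses at most a factor 3 against its regional certificates. It follows that any $k$ output labels extend to an $O(\sqrt{\log k})$-approximate solution of Min-UnCut. The case $W=V$ recovers the classical $O(\sqrt{\log n})$ ratio, which we sharpen to $O(\sqrt{\log \mathrm{OPT}})$ on unweighted graphs. Assuming the Unique Games Conjecture, we also determine the best tightness of a polynomial-time regret certificate for every constraint language containing equality. A multiple of the LP bound attains it.

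## 1 INTRODUCTION

Many learning-augmented solvers fix some variables to predicted values and optimize the rest. The AIRGraph paper (Anonymous, 2027) calls the resulting change in the optimum the *augmented-instance regret* (AIR). It asks whether this regret can be bounded before the restricted problem is solved, and gives safe bounds for Vertex Cover, Maximum Independent Set (MIS), and signed MaxCut. A proposal is enforced when its bound is small enough.

Such a test protects the solver, but it does not ensure that anything passes. A good global objective value does not ensure this either. Consider MaxCut on a triangle and a separate edge. A labeling that leaves one triangle edge and the separate edge uncut has only twice the optimal uncut weight. Yet fixing its labels on the separate edge has regret 1, while another labeling of the same two vertices has a certificate of zero. Optimizing each region separately does not solve the problem, because overlapping regions then receive incompatible labels.

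We therefore ask: *can one efficiently computed labeling be nearly as certifiable on every vertex set as a labeling designed for that set alone?*

For signed MaxCut the answer is yes. Let $\Phi(W)$ be the smallest LP certificate of any labeling of $W$. Equivalently, choose a region containing $W$, pay its minimum violated weight plus half its boundary weight, and minimize over regions. We compute a labeling $\widehat x$ with

$$\mathrm{AIR}(\widehat x_W)\le O\big(\sqrt{\log 2|W|}\big)\,\Phi(W)\qquad\text{for all nonempty }W\subseteq V.$$

The best region around $W$ may be the whole graph, and its optimum may be hard to approximate within any constant. The factor still depends only on the number of labels enforced.

**Contributions.** There are three.

(1) **One labeling for all commitments.** Our main result is the bound above (Theorem 4.3). It holds for arbitrary weights and incorporates any given prediction. The set $W$ may be chosen adversarially after the labeling is known.

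(2) **Approximation in every region.** The same labeling approximates Min-UnCut on every induced subgraph, up to a boundary term, with a ratio governed by that subgraph alone (Corollary 4.4). In particular it is an $O(\sqrt{\log\mathrm{OPT}})$-approximation for Edge Bipartization.

(3) **The best certificate for each constraint language.** The optimal tightness of a polynomial-time certificate equals the LP gap of commitments to *satisfiable* instances (Theorems 3.2–3.3). When this gap is infinite, even one variable cannot be fixed within a constant factor. These lower bounds assume the Unique Games Conjecture (UGC).

Section 2 discusses earlier work. Section 3 identifies the LP bound as the certificate to study, Section 4 treats the graph problems, and Appendix A contains the proofs.

## 2 RELATED WORK

**Safe variable fixing.** Persistency fixes variables at zero loss (Nemhauser & Trotter, 1975; Hammer et al., 1984; Lange et al., 2019). Solving a half-integral relaxation after pinning variables, and overwriting a solution by its integral part, are established techniques (Rother et al., 2007; Iwata et al., 2016). CASP verifies learned reductions (Li & Hai, 2026), and AIRGraph allows a certified positive loss. These methods treat a given reduction or proposal. Our main theorem controls all restrictions of one labeling at once.

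**Approximating Min-UnCut.** Agarwal et al. (2005) obtain the ratio $O(\sqrt{\log n})$, the best we know of in polynomial time. Manurangsi & Trevisan (2018) obtain smaller ratios in exponential time. No constant ratio is possible under the UGC (Khot, 2002; Khot et al., 2007). A proof of the UGC has been announced (OpenAI, 2026); we keep it as an explicit hypothesis. The closest simultaneous guarantee comes from certified algorithms (Makarychev & Makarychev, 2020). A cut that is optimal after a factor-$\gamma$ perturbation of the weights satisfies a bound of our form with factor $O(\gamma)$. Known algorithms need $\gamma$ of order at least $\sqrt{\log n}$, however small $W$ is. We replace $n$ by $|W|$.

**Small cuts and local geometry.** Anand et al. (2024) approximate sparse cuts with $k$ edges within $O(\log k)$ using sample sets, which play a role similar to our packings. Our rounding uses spreading constraints as in Bansal et al. (2014) and the threshold step of Trevisan (2012). Its geometric input is the theorem of Chang et al. (2024), a local-growth refinement of Arora et al. (2009). We also use fusion moves (Lempitsky et al., 2010) and the processing of weights by scale familiar from cut games (Bhalgat et al., 2010).

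**Optimality of the basic LP.** Manokaran et al. (2008) and Ene et al. (2013) convert LP gaps into Unique Games hardness, and Dalmau et al. (2018) study when the gap is finite. Theorem 3.3 uses the same type of reduction, analyzed with juntas as in Chawla et al. (2006). The new point is that regret is governed by a different gap, which is finite for several problems that have no constant-factor approximation.

## 3 OPTIMAL CERTIFICATE FRAMEWORK

Let $\Gamma$ be a finite set of relations on a finite domain $\Omega$. An instance $I$ is a weighted list of constraints from $\Gamma$, and $\mathrm{OPT}(I)$ is the minimum violated weight. A commitment $T$ is a partial assignment, and

$$\mathrm{AIR}_I(T)=\mathrm{OPT}(I\mid T)-\mathrm{OPT}(I).$$

The basic LP assigns a distribution $p_v$ to each variable and a distribution $p_c$ on tuples to each constraint, with consistent marginals. It minimizes the expected violated weight. Its value when the committed variables have point masses is $\mathrm{LP}(I\mid T)$.

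**Definition 3.1 (Tightness and commitment gap).** *A certificate $U$ is $\beta$-tight if, for all $I$ and $T$,*

$$\mathrm{AIR}_I(T)\le U_I(T)\le\beta\,\mathrm{OPT}(I\mid T).\tag{1}$$

*The commitment gap $\beta(\Gamma)$ is the least $\beta\ge0$ such that $\mathrm{OPT}(I\mid T)\le\beta\,\mathrm{LP}(I\mid T)$ for all $T$ and all $I$ with $\mathrm{OPT}(I)=0$. It is infinite if there is no such $\beta$.*

**Theorem 3.2 (LP certificate).** *If $\beta(\Gamma)\le\beta<\infty$, then $\beta\,\mathrm{LP}(I\mid T)$ is a $\beta$-tight certificate. In any list of proposals, one with the least LP value has conditioned optimum within a factor $1+\beta$ of the best in the list.*

By listing their assignments, any $O(\log n)$ prescribed variables can therefore be fixed within a factor $1+\beta$ in polynomial time.

**Theorem 3.3 (Optimality).** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$, and let $\Gamma$ contain equality.*

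*(i) For $0\le\beta<\beta(\Gamma)$, no polynomial-time certificate is $\beta$-tight.*

*(ii) Suppose that $\beta(\Gamma)=\infty$ and that $\Gamma$ contains all unary singletons. Then for no constant $C$ does a polynomial-time rule, given $I$ and a variable $v$, always find a value $a$ with $\mathrm{OPT}(I\mid v=a)\le C\,\mathrm{OPT}(I)$.*

For example, take the equations $x_u-x_v=c$ modulo $q$. Subtracting a satisfying assignment turns them into equalities, and a commitment then defines a Multiway Cut instance with $q$ terminals. So $\beta(\Gamma)$ is the gap of the relaxation of Călinescu et al. (2000). It is at most $3/2$ for every $q$ and equals $12/11$ for $q=3$ (Karger et al., 2004). With three-variable equations modulo 2 the gap is infinite: commit $z=1$ in $\{x+y+z=0,\ x=y\}$, where uniform marginals on $x$ and $y$ have LP value zero.

## 4 GRAPH-PROBLEM INSTANTIATIONS

### 4.1 WEIGHTED VERTEX COVER AND MIS

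Let $\mathrm{LP}_{\mathrm{VC}}$ denote the fractional cover number. Here the unconditioned LP value can also be subtracted. The following is a quantitative form of the Nemhauser–Trotter exchange, recorded for comparison.

**Proposition 4.1.** *Every feasible commitment satisfies $\mathrm{AIR}(T)\le 2\big(\mathrm{LP}_{\mathrm{VC}}(G\mid T)-\mathrm{LP}_{\mathrm{VC}}(G)\big)$. The same bound holds for the complementary MIS commitment.*

### 4.2 SIGNED MAXCUT/MAX-2LIN

Let $G=(V,E,w,\sigma)$ have $n$ vertices, $m$ edges, signs $\sigma_e\in\{\pm1\}$, and positive integer weights written in binary. Rational weights can be rescaled. A labeling $x\in\{\pm1\}^V$ satisfies $e=uv$ if $x_u=\sigma_ex_v$. We write $\mathrm{OPT}(G)$ for the minimum violated weight, the Min-UnCut value. Regret is the same for this objective as for the maximum satisfied weight. By global negation, fixing labels and fixing relative labels also have the same regret. Logarithms are base 2.

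For a partial labeling $z\in\{-1,0,1\}^V$, put

$$c(z)=\tfrac12\sum_{e=uv}w_e\,|z_u-\sigma_ez_v|.\tag{2}$$

For a full labeling this is the violated weight. Let $x_S$ equal $x$ on $S$ and zero elsewhere; it also denotes the corresponding commitment. Let $N_x(S)$ be the violated weight inside $S$, and $D(S)$ the boundary weight of $S$. Then $c(x_S)=N_x(S)+D(S)/2$ is AIRGraph's cheap certificate. Define

$$U_x(W)=\min_{S\supseteq W}c(x_S),\qquad \Phi(W)=\min_{z:\ \operatorname{supp}z\supseteq W}c(z).\tag{3}$$

One minimum cut computes $U_x(W)$; see (7).

**Lemma 4.2 (Regional form of the LP).** *The value $\mathrm{LP}(G\mid T)$ is the minimum of $c(z)$ over partial labelings extending $T$. Hence $\Phi(W)$ is the least LP value of a commitment on $W$. Moreover,*

$$\mathrm{AIR}(x_W)\le\mathrm{LP}(G\mid x_W)\le U_x(W).$$

**Theorem 4.3 (Simultaneous certification).** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given $G$ and any prediction $y\in\{\pm1\}^V$, it outputs $\widehat x\in\{\pm1\}^V$ with $c(\widehat x)\le c(y)$. With probability at least $1-2^{-n}$, all nonempty $W\subseteq V$ simultaneously satisfy*

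$$U_{\widehat x}(W)\le\min\Big\{C\sqrt{\log 2|W|}\;\Phi(W),\ \ 3\,U_y(W)\Big\}.\tag{4}$$

**Corollary 4.4 (Extension and regional approximation).** *Suppose that $\widehat x$ satisfies (4).*

*(i) Any $k\ge1$ of its labels extend to a labeling of cost at most $(1+C\sqrt{\log2k})\,\mathrm{OPT}(G)$.*

*(ii) For nonempty $S\subseteq V$, let $t=\mathrm{OPT}(G[S])+D(S)/2$. Then*

$$N_{\widehat x}(S)\le C\,t\sqrt{\log2|S|}\qquad\text{and}\qquad N_{\widehat x}(S)=O\big(t\sqrt{\log(2+t)}\big).$$

*In particular, $c(\widehat x)=O\big(\mathrm{OPT}\sqrt{\log(2+\mathrm{OPT})}\big)$.*

Since $U_{\widehat x}(V)=c(\widehat x)$ and $\Phi(V)=\mathrm{OPT}(G)$, a factor $o(\sqrt{\log|W|})$ in (4) would improve the ratio of Agarwal et al. (2005). A constant factor would give a constant-factor approximation, which is hard under the UGC.

The theorem applies directly to AIRGraph's acceptance test. With an $\alpha$-approximate residual solver, the certified gain is $1-\alpha$ times the satisfied weight inside $W$, minus $\alpha$ times the certificate. Under the LP or cheap certificate, no proposal on $W$ gains more than $(1-\alpha)w(E(W))-\alpha\Phi(W)$. Since $N_{\widehat x}(W)\le U_{\widehat x}(W)$, the proposal $\widehat x_W$ gains at least

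$$(1-\alpha)\,w(E(W))-C\sqrt{\log2|W|}\,\Phi(W).$$

### 4.3 PACKING, ROUNDING, AND FUSION

The algorithm is a local search. If $U_x(W)$ is much larger than $\Phi(W)$, overwriting $x$ by the partial labeling that attains $\Phi(W)$ lowers the cost. The difficulty is to find some improving move without knowing $W$, while losing a factor that depends only on $|W|$.

We first replace the unknown $W$ by a computable multiset of terminals. For $\lambda>0$, a *$\lambda$-packing* for $x$ is a multiset $Z$ of vertices, with multiplicities at most $n$, such that

$$\lambda\,|Z\cap S|\le c(x_S)\qquad\text{for all }S\subseteq V.\tag{5}$$

Here $|Z\cap S|$ counts multiplicities. A packing is *maximal* if no further vertex can be added.

**Lemma 4.5 (Packings detect every violation).** *A maximal $\lambda$-packing $Z$ can be found in polynomial time. If $|W|=k\ge1$, $\operatorname{supp}z\supseteq W$, and $U_x(W)\ge2k\lambda+2c(z)$, then $|Z\cap\operatorname{supp}z|\ge k$.*

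It thus suffices to find a partial labeling with low cost per terminal. The loss in the next lemma depends on the number of terminals in the competing solution, and not on $|Z|$.

**Lemma 4.6 (Rounding).** *For a nonempty multiset $Z$ of at most $n^2$ vertices, write $t(z)=|Z\cap\operatorname{supp}z|$. There are an absolute constant $C_0\ge1$ and a randomized polynomial-time algorithm that outputs $z'$ with $t(z')\ge1$ such that, except with exponentially small probability,*

$$\frac{c(z')}{t(z')}\le C_0\sqrt{\log 2t(z)}\;\frac{c(z)}{t(z)}\qquad\text{for every $z$ with }t(z)\ge1.\tag{6}$$

These two lemmas suffice for polynomially bounded weights. With general weights, moves at neighboring scales can keep re-enabling one another. We therefore run two searches on alternating, well-separated ranges of scales and merge their outputs.

**Lemma 4.7 (Fusion).** *Given labelings $x$ and $y$, one minimum cut yields a labeling $x'$ with $c(x')\le\min\{c(x),c(y)\}$ and $U_{x'}(W)\le3\min\{U_x(W),U_y(W)\}$ for all $W$.*

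Appendix A.7 assembles the three lemmas.

## 5 DISCUSSION AND CONCLUSION

**What the theorem provides.** After one preprocessing step, a solver may enforce labels from $\widehat x$ in any order and stop at any time. The total regret obeys (4) for the set enforced so far, with no sum over rounds. A predictor can still improve the objective value and the certificates. On a set of $k$ vertices, however, it cannot improve the LP certificate by more than a factor $O(\sqrt{\log 2k})$.

**Scope and limitations.** The benchmark $\Phi$ is built from the LP certificate. AIRGraph's flow and joint certificates can be smaller on particular proposals, and we do not compete with them. No finite factor is possible against the joint certificate unless MaxCut can be solved exactly, since it vanishes on an optimal full labeling. We do not prove that the growth rate $\sqrt{\log|W|}$ is necessary, and we have no analogue of Theorem 4.3 for Vertex Cover. The algorithm solves many semidefinite programs and has not been implemented.

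**Conclusion.** For signed MaxCut, the computational price of a certifiable commitment depends on how many labels are fixed and not on the size of the graph. One labeling meets this price for all commitments at once.

## REFERENCES

A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.

A. Anand, E. Lee, J. Li, and T. Saranurak. Approximating small sparse cuts. *STOC*, 2024.

Anonymous. Certify before you commit: Test-time structural-regret certificates for learning-augmented graph optimization. Submitted to *ICLR*, 2027.

S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 2009.

N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM Journal on Computing*, 2014.

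A. Bhalgat, T. Chakraborty, and S. Khanna. Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games. *EC*, 2010.

G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for Multiway Cut. *Journal of Computer and System Sciences*, 2000.

A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024. Extended abstract: Optimal rounding for Sparsest Cut, *STOC*, 2025.

S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. On the hardness of approximating Multicut and Sparsest-Cut. *Computational Complexity*, 2006.

V. Dalmau, A. Krokhin, and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. *Journal of Computer and System Sciences*, 2018.

A. Ene, J. Vondrák, and Y. Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. *SODA*, 2013.

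E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

P. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 1984.

Y. Iwata, M. Wahlström, and Y. Yoshida. Half-integrality, LP-branching, and FPT algorithms. *SIAM Journal on Computing*, 2016.

D. Karger, P. Klein, C. Stein, M. Thorup, and N. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Mathematics of Operations Research*, 2004.

S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

J.-H. Lange, B. Andres, and P. Swoboda. Combinatorial persistency criteria for multicut and max-cut. *CVPR*, 2019.

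V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *IEEE TPAMI*, 2010.

H. Li and M. Hai. CASP: Learning-augmented offline approximation with verifiable certificates and bounded-loss PAC guarantees. arXiv:2607.14545, 2026.

K. Makarychev and Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. *ITCS*, 2020.

R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

P. Manurangsi and L. Trevisan. Mildly exponential time approximation algorithms for Vertex Cover, Uniform Sparsest Cut and related problems. arXiv:1807.09898, 2018.

G. Nemhauser and L. Trotter. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 1975.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

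C. Rother, V. Kolmogorov, V. Lempitsky, and M. Szummer. Optimizing binary MRFs via extended roof duality. *CVPR*, 2007.

L. Trevisan. Max Cut and the smallest eigenvalue. *SIAM Journal on Computing*, 2012.

## A PROOFS AND TECHNICAL DETAIL

The main theorem uses only A.4–A.7.

### A.1 THE LP CERTIFICATE

*Proof of Theorem 3.2.* Delete from $I$ the constraints violated by an optimal assignment. They have weight $\mathrm{OPT}(I)$, and the remaining instance $I'$ is satisfiable. Hence

$$\mathrm{OPT}(I\mid T)-\mathrm{OPT}(I)\le\mathrm{OPT}(I'\mid T)\le\beta\,\mathrm{LP}(I'\mid T)\le\beta\,\mathrm{LP}(I\mid T)\le\beta\,\mathrm{OPT}(I\mid T).$$

If $\mathrm{LP}(I\mid T)\le\mathrm{LP}(I\mid T')$, it follows that $\mathrm{OPT}(I\mid T)\le\mathrm{OPT}(I)+\beta\,\mathrm{LP}(I\mid T')\le(1+\beta)\,\mathrm{OPT}(I\mid T')$. □

### A.2 OPTIMALITY OF THE LP CERTIFICATE

A unique game is a distribution on triples $(u,u',\pi)$, where $u\ne u'$ and $\pi$ is a permutation of $[Q]$. Orienting edges at random, we may assume that $u$ and $u'$ have the same marginal $\nu$. A labeling $\ell$ satisfies the triple if $\pi(\ell(u))=\ell(u')$. The UGC states that for every $\eta>0$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\eta$ (YES) from value at most $\eta$ (NO).

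For a function $F$ on a product probability space, let $\mathrm{Inf}(F)$ be the sum over coordinates of the probability that resampling that coordinate changes $F$. We use Friedgut's theorem (Friedgut, 1998; O'Donnell, 2014, §10.3), applied to the indicator of each value. It says that for a fixed finite probability space, a fixed finite range, and $L,\tau>0$, there is a $j$ with the following property. Every $F$ on a power of that space with $\mathrm{Inf}(F)\le L$ agrees, with probability at least $1-\tau$, with a function of at most $j$ coordinates.

**Lemma A.1.** *Fix a satisfiable $I$, a commitment $T$ with $B=\mathrm{OPT}(I\mid T)>0$, and $\delta>0$. For small enough $\eta$, a polynomial-time reduction maps a unique game to an instance $J$, a satisfying assignment of $J$, and a commitment $T'$. In the YES case $\mathrm{OPT}(J\mid T')\le\mathrm{LP}(I\mid T)+\delta$. In the NO case $\mathrm{OPT}(J\mid T')\ge B-\delta$.*

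*Proof.* Let $I$ have $n_0$ variables, let $r_c$ be the arity of constraint $c$, and let $(p_v,p_c)$ be a rational optimum of $\mathrm{LP}(I\mid T)$. Choose positive rationals $\tau$ and $\xi$ with $7\tau\sum_cw_cr_c\le\delta$ and $n_0\xi\le\delta/2$. Let $j\ge1$ be a junta bound for all the $p_v$ with $L=B/(\xi\tau)$. Take $\eta$ with $\eta j^2\le\tau$ and $n_0B\eta/\tau\le\delta/2$.

The variables of $J$ are the entries $F_{v,u}(y)$, where $v$ is a variable of $I$, $u$ is a vertex of the game, and $y\in(\operatorname{supp}p_v)^Q$. If $T$ commits $v$, then $T'$ commits all entries for $v$ to the same value. There are three families of constraints, each weighted according to the stated distribution.

1. For each $c$ with scope $(v_1,\dots,v_r)$, with total weight $w_c$: draw $u\sim\nu$ and $(y^1,\dots,y^r)\sim p_c^{\otimes Q}$. Impose the relation of $c$ on $(F_{v_i,u}(y^i))_i$.
2. For each $v$, with total weight $\xi Q$: draw $u\sim\nu$ and $y\sim p_v^{\otimes Q}$, and resample a uniformly random coordinate to obtain $y'$. Impose $F_{v,u}(y)=F_{v,u}(y')$.
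3. For each $v$, with total weight $B/\tau$: draw $(u,u',\pi)$ and $y\sim p_v^{\otimes Q}$. Impose $F_{v,u}(y\circ\pi)=F_{v,u'}(y)$.

If $x$ satisfies $I$, then $F_{v,u}\equiv x_v$ satisfies $J$. In the YES case, $F_{v,u}(y)=y_{\ell(u)}$ obeys $T'$ and costs at most $\mathrm{LP}(I\mid T)+n_0\xi+n_0B\eta/\tau$, as required.

In the NO case, consider an assignment obeying $T'$. We may assume that it costs at most $B$. Fix $v$. Family 2 gives $\mathbb E_u\mathrm{Inf}(F_{v,u})\le B/\xi$. So all $u$ outside a set of measure $\tau$ have a $\tau$-approximating junta $H_u$ on a coordinate set $A_u$ of size at most $j$.

Label each such $u$ by a random element of $A_u$, if there is one. This shows that the triples for which both juntas exist and $\pi(A_u)\cap A_{u'}\ne\varnothing$ have measure at most $\eta j^2\le\tau$. Outside a set of triples of measure $3\tau$, the values $H_u(y\circ\pi)$ and $H_{u'}(y)$ are therefore independent. They then differ with probability at least $1-\max_a\Pr[H_u=a]$, so

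$$1-\max_a\Pr[F_{v,u}=a]\le3\tau+\Pr_y[F_{v,u}(y\circ\pi)\ne F_{v,u'}(y)].$$

By family 3, the last term averages at most $\tau$ over all triples. Thus $F_{v,u}$ differs from its most likely value $x^u_v$ with average probability at most $7\tau$. Each $x^u$ obeys $T$ and so costs at least $B$ in $I$. Family 1 therefore costs at least $B-7\tau\sum_cw_cr_c\ge B-\delta$. □

*Proof of Theorem 3.3.* (i) Choose a satisfiable $I$, a commitment $T$, and $\delta>0$ with $\mathrm{OPT}(I\mid T)-\delta>\beta(\mathrm{LP}(I\mid T)+\delta)$. In Lemma A.1 we have $\mathrm{AIR}_J(T')=\mathrm{OPT}(J\mid T')$. By (1), a $\beta$-tight certificate distinguishes the two cases.

(ii) We may take $C$ to be a positive integer. Put $M=2(C+1)^{2|\Omega|^2}$. Since $\beta(\Gamma)=\infty$, Lemma A.1 and rescaling make it hard to distinguish $\mathrm{OPT}(J\mid T')\le1$ from $\mathrm{OPT}(J\mid T')\ge M$, given a satisfying assignment $x$ of $J$.

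Identify committed variables that agree both in $x$ and in $T'$. This preserves satisfiability and the conditioned optimum. The commitment becomes $v_1=b_1,\dots,v_s=b_s$ with $s\le|\Omega|^2$. Let $o_i$ be the optimum under the first $i$ of these conditions, so $o_0=0$.

Form $J_i$ by adding the constraints $v_h=b_h$ for $h<i$, each with weight $M$, and the constraint $v_i=b_i$ with weight $(C+1)^{2i-1}$. Run the rule on $(J_i,v_i)$ for each $i$. In the YES case $\mathrm{OPT}(J_i)\le1$, so it must always answer $b_i$. Conversely, suppose it always answers $b_i$. Then

$$\min\{o_i,M\}\le\mathrm{OPT}(J_i\mid v_i=b_i)\le C\big(o_{i-1}+(C+1)^{2i-1}\big).$$

By induction $o_i\le(C+1)^{2i}<M$, which excludes the NO case. □

### A.3 VERTEX COVER AND THE SIGNED LP

*Proof of Proposition 4.1.* After the forced vertices are removed, the conditioned LP is an ordinary cover LP. It therefore has a half-integral optimum $y$, with level sets $Y_0,Y_{1/2},Y_1$. Let $S^\star$ be a minimum cover. Then $Y_1\cup(S^\star\cap Y_{1/2})$ is a cover obeying $T$, so

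$$\mathrm{AIR}(T)\le\Delta:=w(Y_1\setminus S^\star)-w(Y_0\cap S^\star).$$

Change $y$ to $1/2$ on $Y_1\setminus S^\star$ and on $Y_0\cap S^\star$. A vertex still at zero lies in $Y_0\setminus S^\star$, so its neighbors lie in $Y_1\cap S^\star$ and are still at one. The new vector is thus feasible, and $\mathrm{LP}_{\mathrm{VC}}(G)\le\mathrm{LP}_{\mathrm{VC}}(G\mid T)-\Delta/2$. Complementation preserves additive regret. □

*Proof of Lemma 4.2.* Let $p_v\in[-1,1]$ be the mean of the LP distribution of $v$. Given these means, the least violation probability of $e=uv$ is $|p_u-\sigma_ep_v|/2$. So the LP minimizes $c(p)$, with (2) extended to real vectors, subject to the commitment.

For $f\in\mathbb R^V$ and $\theta>0$, put $z^\theta_v=\operatorname{sign}(f_v)\,\mathbf 1[|f_v|>\theta]$. Checking the cases of equal and opposite signs on each edge gives the *threshold identity*

$$c(f)=\int_0^\infty c(z^\theta)\,d\theta.$$

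For $f=p$ and $\theta<1$, each $z^\theta$ extends $T$. This proves the first claim, and with it $\mathrm{LP}(G\mid x_W)\le U_x(W)$.

For safety, by Theorem 3.2 it suffices to show that the commitment gap is at most 1. Suppose $s\in\{\pm1\}^V$ satisfies every edge. Draw $\theta$ uniformly from $(-1,1)$ and label $v$ by $s_v\operatorname{sign}(s_vp_v-\theta)$. This obeys $T$ and violates $uv$ with probability $|s_up_u-s_vp_v|/2=|p_u-\sigma_ep_v|/2$. □

### A.4 PACKINGS

*Proof of Lemma 4.5.* Let $b(v)$ be the weight of edges at $v$ that $x$ violates, and let $D^+(S)$ be the weight of boundary edges of $S$ that $x$ satisfies. Then

$$c(x_S)=\tfrac12\sum_{v\in S}b(v)+\tfrac12D^+(S).\tag{7}$$

The slack $s(S)=c(x_S)-\lambda|Z\cap S|$ is thus a cut function plus a modular function. Condition (5) can be tested by a minimum cut, and at most $n^2$ greedy insertions give a maximal packing.

Let $R=\operatorname{supp}z$. If some vertex of $W$ has multiplicity $n$, then $|Z\cap R|\ge n\ge k$. Otherwise, maximality gives for each $v\in W$ a set $S_v\ni v$ with $s(S_v)<\lambda$. The slack is nonnegative and submodular, hence subadditive. So $S=\bigcup_{v\in W}S_v$ has $s(S)<k\lambda$. By (7),

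$$s(S\cap R)+s(S\setminus R)\le s(S)+D(R).$$

Also $s(S\setminus R)\ge0$ and $D(R)\le2c(z)$. Since $W\subseteq S\cap R$,

$$U_x(W)\le c(x_{S\cap R})<\lambda|Z\cap R|+k\lambda+2c(z).$$

The hypothesis on $U_x(W)$ now gives $|Z\cap R|\ge k$. □

### A.5 ROUNDING

A metric $d$ has *negative type* if $\sqrt d$ embeds isometrically in Hilbert space. We use the following consequence of the main theorem of Chang et al. (2024), in which their ratio of ball sizes is bounded by $N$.

**Theorem A.2 (Chang, Naor, and Ren).** *There is an absolute constant $K\ge2$ with the following property. Let $(X,d)$ be a finite metric space of negative type, let $\tau>0$, and suppose that every ball of radius $K\tau$ has at most $N$ points. Then there is a random set $A\subseteq X$ such that, whenever $d(a,b)\ge\tau$,*

$$\Pr\Big[a\in A\ \text{ and }\ d(b,A)\ge\frac{\tau}{K\sqrt{\log2N}}\Big]\ge\frac1K.$$

We need only the existence of $A$. As is customary, we treat semidefinite programs as solved exactly. Exponentially small errors affect only $C_0$, since a nonzero ratio $c(z)/t(z)$ is at least $1/(2n^2)$.

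*Proof of Lemma 4.6.* Run the procedure below for each $t\in\{1,\dots,|Z|\}$ for which its relaxation is feasible, and keep the best ratio found. A single labeled terminal serves as a default output. Fix $z$ with $t(z)=t$. All sums over $Z$ count multiplicities.

**The relaxation.** A literal is a pair $\ell=(v,s)$ with $s\in\{\pm1\}$, and its negation is $\bar\ell=(v,-s)$. Introduce vectors $a_\ell$ of norm at most 1. Write

$$d(\ell,\ell')=\|a_\ell-a_{\ell'}\|^2,\qquad q_v=\|a_{(v,+)}\|^2,\qquad d_e=d\big((u,+),(v,\sigma_e)\big)\ \text{ for }e=uv.$$

Minimize $\sum_ew_ed_e$ subject to the following constraints.

- Squared distances on $\{a_\ell\}\cup\{0\}$ satisfy the triangle inequality.
- $\langle a_\ell,a_{\ell'}\rangle=\langle a_{\bar\ell},a_{\bar\ell'}\rangle$ and $\langle a_\ell,a_{\bar\ell}\rangle=0$ for all $\ell,\ell'$.
- $\sum_{v\in Z}q_v=1$.
- $\sum_{\ell'\in Z\times\{\pm1\}}\langle a_\ell,a_{\ell'}\rangle\le t\,\|a_\ell\|^2$ for all $\ell$.

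Take orthonormal vectors $e_1,e_2$. Set $a_{(v,s)}$ to $e_1/\sqrt t$, $e_2/\sqrt t$, or $0$ according as $z_v$ is $s$, $-s$, or $0$. This is feasible and has $d_e=|z_u-\sigma_ez_v|/t$. An optimal solution therefore satisfies

$$\sum_ew_ed_e\le2c(z)/t.\tag{8}$$

The triangle inequalities involving the origin show that all inner products are nonnegative and that squared norms are 1-Lipschitz with respect to $d$.

**One scale.** For an integer $j$, let $X_j$ consist of the literals of vertices $v\in Z$ with $2^j\le q_v<2^{j+1}$. If $\ell,\ell'\in X_j$ and $d(\ell,\ell')\le2^j$, then

$$2\langle a_\ell,a_{\ell'}\rangle\ge\|a_\ell\|^2+\|a_{\ell'}\|^2-2^j\ge\|a_\ell\|^2.$$

By the last constraint, every ball of radius $2^j$ in $X_j$ has at most $2t$ points. For each nonempty $X_j$, identify points at distance zero and apply Theorem A.2 with $\tau=2^j/K$. This gives a random set $A_j\subseteq X_j$. For every literal $\ell$ of the graph, put

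$$\varphi_j(\ell)=\max\{0,\ \Delta_j-d(\ell,A_j)\},\qquad\Delta_j=\frac{2^j}{K^2\sqrt{\log4t}}\le2^{j-1},$$

with $\varphi_j=0$ if $A_j$ is empty. The function $\varphi_j$ is 1-Lipschitz. It can be nonzero on a literal of $v$ only if $2^{j-1}<q_v<2^{j+2}$, which holds for at most three values of $j$.

**All scales.** Define

$$F_v=\tfrac15\big(\varphi_j(v,+)-\varphi_j(v,-)\big)_j,$$

an element of the Hilbert direct sum of the $L_2$ spaces of the random sets $A_j$. For an edge $e=uv$, coordinate $j$ of $5(F_u-\sigma_eF_v)$ equals

$$\big[\varphi_j(u,+)-\varphi_j(v,\sigma_e)\big]-\big[\varphi_j(u,-)-\varphi_j(v,-\sigma_e)\big].$$

Its absolute value is at most $2d_e$, and at most six coordinates are not identically zero.

If the literals of $v$ lie in $X_j$, their distance is $2q_v\ge\tau$. So with probability at least $1/K$ we have $\varphi_j(v,+)=\Delta_j$ and $\varphi_j(v,-)=0$. Using $2\sqrt6\le5$ and $2^j>q_v/2$, we obtain

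$$\|F_u-\sigma_eF_v\|\le d_e\quad(e=uv\in E),\qquad\|F_v\|\ge\kappa\,q_v\quad(v\in Z),\tag{9}$$

where $\kappa=1/(10K^{5/2}\sqrt{\log4t})$.

After squaring, the conditions (9) are linear in the Gram matrix of the $F_v$ and in $\kappa^2$. A second semidefinite program, maximizing $\kappa^2\le1$, therefore finds vectors $F_v\in\mathbb R^n$ satisfying (9).

**Projection and threshold.** Let $g$ be a standard Gaussian vector, $f_v=\langle g,F_v\rangle$, and $Y=\sum_{v\in Z}|f_v|$. By (8) and (9),

$$\mathbb E\,c(f)\le\sqrt{2/\pi}\;c(z)/t,\qquad\mathbb EY\ge\sqrt{2/\pi}\;\kappa.$$

Minkowski's inequality gives $\mathbb EY^2\le\frac\pi2(\mathbb EY)^2$. By Paley–Zygmund, $Y\ge\mathbb EY/2$ with probability at least $1/(2\pi)$. By Markov, $c(f)$ exceeds ten times its mean with probability at most $1/10$. So with probability at least $1/20$,

$$c(f)/Y\le20\,c(z)/(\kappa t).$$

Put $z^\theta_v=\operatorname{sign}(f_v)\,\mathbf 1[|f_v|>\theta]$. Then $\int_0^\infty c(z^\theta)\,d\theta=c(f)$ and $\int_0^\infty t(z^\theta)\,d\theta=Y$. One of the at most $n$ nonzero threshold labelings thus has $t(z^\theta)\ge1$ and ratio at most $c(f)/Y$. Since $\log4t\le2\log2t$, this proves (6). Independent repetitions make the failure probability exponentially small. □

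### A.6 FUSION

*Proof of Lemma 4.7.* Let $P=\{v:x_v\ne y_v\}$. For $F\subseteq P$, let $x^F$ be $x$ negated on $F$. If $e$ has both ends in $P$ and is violated by $x$, and hence also by $y$, put $g_e(F)=w_e$. For every other edge, let $g_e(F)$ be $w_e$ if $x^F$ violates $e$ and zero otherwise.

Each $g_e$ is a constant, a function of one vertex, or $w_e\mathbf 1[|e\cap F|=1]$. A minimum cut therefore finds a minimizer $F^\star$ of $g=\sum_eg_e$. Set $x'=x^{F^\star}$.

The value $g_e(F)$ is at least the cost of $e$ under $x^F$. It equals the cost under $x$ when $F\cap e=\varnothing$, and the cost under $y$ when $F\supseteq e\cap P$. Comparing $F^\star$ with $\varnothing$ and with $P$ gives $c(x')\le\min\{c(x),c(y)\}$.

Now fix $S$ and compare $F^\star$ with $F^\star\setminus S$. Edges with no end in $S$ contribute equally to both, so $N_{x'}(S)\le N_x(S)+D(S)$. Hence $c(x'_S)\le3c(x_S)$. Comparing with $F^\star\cup(S\cap P)$ gives $c(x'_S)\le3c(y_S)$ in the same way. Minimize over $S\supseteq W$. □

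### A.7 THE MAIN THEOREM

*Proof of Theorem 4.3.*

**A test at scale $\lambda$.** Given the current labeling $x$, compute a maximal $\lambda$-packing $Z$. If $Z$ is empty, make no move. Otherwise obtain $z'$ from Lemma 4.6, and write $R=\operatorname{supp}z'$ and $t'=t(z')\in[1,n^2]$. If $c(z')\le\lambda t'/4$, make a *move*: overwrite $x$ by $z'$ on $R$.

A move affects only edges meeting $R$. Before it, by (5), the violated edges meeting $R$ weigh at least

$$N_x(R)=c(x_R)-D(R)/2\ge\lambda t'-c(z')\ge\tfrac34\lambda t'.\tag{10}$$

After it, they weigh at most

$$2c(z')\le\tfrac12\lambda t'\le\lambda n^2.\tag{11}$$

Call $x$ *$\lambda$-clean* if there is no set $W$, of size $k\ge1$, with

$$U_x(W)\ge3k\lambda\qquad\text{and}\qquad\Phi(W)\le\frac{k\lambda}{4C_0\sqrt{\log2k}}.\tag{12}$$

Suppose such a $W$ exists, and let $z$ attain $\Phi(W)$. Then $2c(z)\le k\lambda$, so Lemma 4.5 gives $t(z)\ge k$. The function $\sqrt{\log2t}/t$ decreases for $t\ge1$, so (6) gives $c(z')/t'\le\lambda/4$. Thus, provided the rounding succeeds, a test that makes no move proves that $x$ is $\lambda$-clean.

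**Two runs.** List the powers of two in $[1/(16n),\,w(E)]$ in decreasing order. Divide the list into consecutive *windows* of $L=\lceil\log(mn^2)\rceil$ scales; the last may be shorter. Run 0 processes the even-numbered windows and run 1 the odd-numbered ones. Each run starts from $y$ and takes its windows in decreasing order of scale. Within a window, it sweeps through the scales repeatedly until a whole sweep makes no move. At that moment the labeling is $\lambda$-clean for every $\lambda$ in the window.

Let $x^0$ and $x^1$ be the final labelings. Fuse them by Lemma 4.7, and fuse the result with $y$ to obtain $\widehat x$.

**Running time.** Consider a window with extreme scales $\lambda_{\min}$ and $\lambda_{\max}$, and put $H=n^2\lambda_{\max}$. Define

$$\Psi(x)=\sum_{e\text{ violated by }x}\min\{w_e,H\}\le mH.$$

Because $H\ge\lambda t'$, the bounds (10) and (11) remain valid for these truncated weights. Each move therefore lowers $\Psi$ by at least $\lambda_{\min}/4$, and the window contains at most $4mn^22^L$ moves. The number of windows is polynomial in the input length. So the total number of tests is polynomial, whatever the random choices. By amplification, all calls to Lemma 4.6 succeed with probability at least $1-2^{-n}$. Assume that they do.

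**Later windows do little damage.** Let $\lambda$ lie in a window of run $i$, and let $x^{(\lambda)}$ be the labeling when that window closes. Every later scale $\lambda'$ of the same run satisfies $\lambda'\le2^{-L}\lambda$, since a full window is skipped. By (11), any edge newly violated by a later move has weight at most $\lambda'n^2\le\lambda/m$. The edges violated by $x^i$ but not by $x^{(\lambda)}$ therefore weigh at most $\lambda$ in total. Hence

$$U_{x^i}(W)\le U_{x^{(\lambda)}}(W)+\lambda\qquad\text{for all }W.\tag{13}$$

**The guarantee.** Fix $W$ with $|W|=k\ge1$, and let $r=\min\{U_{x^0}(W),U_{x^1}(W)\}$. Lemma 4.7 gives

$$c(\widehat x)\le c(y),\qquad U_{\widehat x}(W)\le3U_y(W),\qquad U_{\widehat x}(W)\le9r.$$

If $r=0$ we are done. Otherwise $1/2\le r\le w(E)$, so some listed scale $\lambda$ satisfies $4k\lambda\le r<8k\lambda$. Apply (13) to the run containing $\lambda$. It gives $U_{x^{(\lambda)}}(W)\ge4k\lambda-\lambda\ge3k\lambda$. Since $x^{(\lambda)}$ is $\lambda$-clean, the second inequality of (12) fails. Therefore

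$$U_{\widehat x}(W)\le9r<72k\lambda<288\,C_0\sqrt{\log2k}\;\Phi(W).$$

This is (4) with $C=288C_0$. □

*Proof of Corollary 4.4.* Part (i) follows from Lemma 4.2, (4), and $\Phi(W)\le\mathrm{OPT}(G)$.

For (ii), let $N=N_{\widehat x}(S)$ and assume $N>0$. Let $W\subseteq S$ be the set of endpoints of the violated edges inside $S$. Every superset of $W$ contains these edges, so $U_{\widehat x}(W)\ge N$. An optimal labeling of $G[S]$ shows that $\Phi(W)\le t$. The weights are integers, so $|W|\le\min\{|S|,2N\}$. By (4),

$$N\le C\,t\,\sqrt{\log\big(2\min\{|S|,2N\}\big)}.$$

This gives the first bound. Since $\log4N\le2N$, it also gives $N\le2C^2t^2$. Substituting this into the logarithm yields $N=O\big(t\sqrt{\log(2+t)}\big)$. Taking $S=V$ gives the last claim. □
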